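# The Strong Screening Rule for the Lasso Becomes Safe at $n^{9/8}$ Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential strong rule, used in glmnet, discards features before a Lasso problem is solved. It can discard a feature by mistake. Its authors observed in 2012 that mistakes occur when the number of features $d$ is close to the number of samples $n$, and disappear when $d$ is much larger. Their guarantee, however, requires $d\le n$. We explain the observation for independent Gaussian features and locate the transition. Let $d=n^a$ with $a>1$, and let the response depend in any way on at most $n^\gamma$ features, where $\gamma<1/2$. If $a>9/8$, then with probability tending to one the rule makes no mistake on any grid of polynomial resolution, even a grid chosen after seeing the data. If $a<9/8$ and the response is not almost noiseless, the number of features that the rule can wrongly discard is $n^{9-8a+o(1)}$. The exponent $1/2$ is also sharp. The unit slope bound, from which the rule was derived, fails on both sides of the threshold.

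**Keywords:** Lasso, Strong rules, Safe screening, Regularization path, Random design, Phase transition

## 1 Introduction

Sparse linear models are often fitted to data with far more features than samples. The standard method is the Lasso [1], solved along a decreasing grid of penalty parameters. Few features are active at each grid point, so solvers save time by predicting the inactive ones and leaving them out.

*Safe screening* makes such predictions without error. It encloses the dual solution in a region and removes the features that are inactive throughout that region. It was introduced in [2]. Later regions were built from projection and variational inequalities [3, 4] and from the duality gap [5], and were tightened by fixing variables whose optimal values are known [6].

The *sequential strong rule* [7] gives up this guarantee in order to discard more features. It is derived from the *unit slope bound*, the assumption that the correlation of each feature with the residual is 1-Lipschitz in the penalty parameter. Both the bound and the rule can fail, so solvers check the discarded features afterwards. In the experiments of [7], failures were concentrated near $d=n$, and none occurred for $d\gg n$. That paper proves the rule correct when $X^\top X$ has a diagonally dominant inverse, which is impossible for $d>n$. Later rules of this type [8, 9] also rely on checking. To our knowledge, the reliability of the strong rule for $d\gg n$ has remained unexplained, even for independent Gaussian features.

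In this paper we answer the question for that model. When $d$ is polynomially larger than $n$, a feature unrelated to the response needs a Gaussian deviation of at least about $t=\sqrt{2\log(d/n)}$ to become active. We show that it needs a deviation of at least about $3t$ to be wrongly discarded, whatever the step size. This has probability about $(n/d)^9$, and $d(n/d)^9=1$ at $d=n^{9/8}$. We prove that this is the true threshold. The proof must also control all grids at once, handle the features on which the response depends, and show that the Lasso path attains the factor three.

Earlier analyses of the path bound its number of linear pieces, in the worst case [10] and under Gaussian perturbations [11, 12]. They do not address screening errors. Conditioning on all columns but one, which we do repeatedly, is a standard technique; see [12, 13].

### 1.1 Notation and outline

We write $[d]=\{1,\dots,d\}$ and $\|\cdot\|$ for the Euclidean norm. The columns of $X$ are $x_1,\dots,x_d$. The submatrix with columns in $U$ is $X_U$, and $P_U$ is the orthogonal projection onto their span. The standard normal upper tail is $\bar\Phi$.

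§2 states the problem and the deterministic facts. §3 gives the safety theorem, and §4 gives the matching lower bound. §5 shows that the restriction on the response is needed, and §6 concludes. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Problem formulation

Fix $a>1$ and let $d=\lceil n^a\rceil$. The matrix $X\in\mathbb R^{n\times d}$ has independent $N(0,1)$ entries. For a deterministic set $S\subset[d]$, a random nonzero response $y\in\mathbb R^n$ is *$S$-local* if $(X_S,y)$ is independent of the other columns. This includes linear and nonlinear models in $X_S$ with arbitrary independent noise. Features in $S$ are *relevant*, and the others are *null*.

The Lasso solution, residual and correlations are
$$
\beta(\lambda)=\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1,\qquad r(\lambda)=y-X\beta(\lambda),\qquad c_j(\lambda)=x_j^\top r(\lambda).
$$
Almost surely the columns are in general position. The solution is then unique and has at most $n$ nonzero entries, for every response, every $\lambda>0$ and every subset of the columns [14]. It is zero for $\lambda\ge\lambda_{\max}=\|X^\top y\|_\infty$.

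When moving from $\lambda'$ to $\lambda<\lambda'$, the strong rule discards feature $j$ if $|c_j(\lambda')|<2\lambda-\lambda'$. Feature $j$ is a *violation* at $(\lambda,\lambda')$ if it is discarded although $\beta_j(\lambda)\ne0$. This cannot happen under the unit slope bound
$$
|c_j(\lambda')-c_j(\lambda)|\le\lambda'-\lambda. \tag{1}
$$

For a fixed integer $D\ge1$, let $\mathcal V_D$ be the set of features that are a violation at some $\lambda<\lambda'\le\lambda_{\max}$ with
$$
\min\{\lambda,\ \lambda'-\lambda\}\ge n^{-D}\lambda_{\max}.
$$
If $\mathcal V_D=\emptyset$, the rule is correct on every grid of this resolution, however the grid is chosen.

### 2.2 Regions in the dual space

A superscript $J\subset[d]$ refers to the Lasso that uses only the columns in $J$, with the same response. Its dual solution $\theta^J(\lambda)=r^J(\lambda)/\lambda$ is the projection of $y/\lambda$ onto
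$$
\mathcal P^J=\{\theta:\ |x_l^\top\theta|\le1\text{ for all }l\in J\}.
$$
We omit $J$ when it is clear. For $\lambda<\lambda'$, unprimed and primed quantities are evaluated at $\lambda$ and $\lambda'$ respectively. Put
$$
\rho=\frac{\lambda}{\lambda'},\qquad u=\frac{r'-r}{\lambda'-\lambda},\qquad z=\theta-u .
$$
We call $u$ the *chord* over $[\lambda,\lambda']$. Note that
$$
\theta'=u+\rho z=\theta-(1-\rho)z.
$$

The first lemma follows from the variational inequalities used in [3, 4].

**Lemma 1.** *We have $u^\top z\ge0$. Consequently*
$$
\|\theta-2u\|\le\|\theta\|,\qquad \|u\|^2+\|z\|^2\le\|\theta\|^2,\qquad \rho^2\|\theta\|^2\le\|\theta'\|^2\le\|\theta\|^2-(1-\rho)\|z\|^2 .
$$

The second lemma describes the effect of deleting columns. Its part (b) is a duality gap bound of the kind used in [5].

**Lemma 2.** *Fix $\lambda>0$.*

*(a) For $j\in J$, the number $x_j^\top\theta^J$ is $x_j^\top\theta^{J\setminus j}$ clipped to $[-1,1]$. Moreover, $\beta_j^J\neq0$ if and only if $|x_j^\top\theta^{J\setminus j}|>1$.*

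*(b) If $J\subset F\subset[d]$, $M=[d]\setminus J$ and $\beta=\beta^{[d]}$, then $\|r^F-r^J\|\le\|X_M\beta_M\|$.*

### 2.3 A necessary condition for a violation

**Lemma 3.** *Let $j$ be a violation at $(\lambda,\lambda')$, and let $\theta,u$ refer to $J=[d]\setminus j$. Then $\rho>1/2$, and for some sign $\sigma$,*
$$
-\sigma x_j^\top u>1,\qquad 1<\sigma x_j^\top\theta<3\,(-\sigma x_j^\top u). \tag{2}
$$

## 3 Safety above the threshold

Consider a null feature $j$ and fixed $\lambda<\lambda'$. The vectors in Lemma 3 are independent of $x_j$. A violation forces $|x_j^\top(\theta-2u)|>3$, while $\|\theta-2u\|\le\|\theta\|$. Conditionally on $y$ and the other columns, therefore,
$$
\Pr(j\text{ is active at }\lambda)=2\bar\Phi(1/\|\theta\|),\qquad \Pr(j\text{ is a violation})\le2\bar\Phi(3/\|\theta\|).
$$
The next theorem shows that considering all grids at once costs only a factor $n^{o(1)}$. It also covers the relevant features, with $2$ in place of $3$.

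**Theorem 4.** *Fix $a>1$, $\gamma\in(0,1/2)$ and $D$. Uniformly over sets $S$ with $|S|\le n^\gamma$, $S$-local responses and features $j$,*
$$
\Pr(j\in\mathcal V_D)\le\begin{cases}n^{-9(a-1)+o(1)}&(j\notin S),\\ n^{-4(a-1)+o(1)}&(j\in S).\end{cases}
$$
*Hence $\mathbb E|\mathcal V_D|\le n^{9-8a+o(1)}+n^{\gamma+4-4a+o(1)}$. In particular, if $a>9/8$, then $\Pr(\mathcal V_D=\emptyset)\to1$.*

The proof is in Appendix A.3. No assumption is made on the signal strength or the noise level.

## 4 Violations below the threshold

If $y$ lies in the span of a few columns, no null feature becomes active. A lower bound must therefore assume some noise. A polynomially small amount is enough.

**Theorem 5.** *In the setting of Theorem 4, suppose that $\|(I-P_S)y\|\ge n^{1-D}\|y\|$ with probability tending to one.*

*(a) If $1<a<9/8$, then $\log|\mathcal V_D|/\log n\to9-8a$ in probability.*

*(b) For every $a>1$ and $c>0$, with probability tending to one, at least $n^{1-c}$ features fail the unit slope bound (1) for some $\lambda<\lambda'$.*

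The proof is in Appendix A.4. The hypothesis holds for every response independent of $X$, with $S=\emptyset$. Part (b) shows that Theorem 4 cannot be obtained by verifying (1).

## 5 Responses that depend on many features

The condition $\gamma<1/2$ cannot be replaced by any larger exponent, however large $a$ is.

**Theorem 6.** *Fix $a>1$ and let $|S|\ge2\sqrt n+2$. There is an $S$-local response for which $\Pr(\mathcal V_2\neq\emptyset)\to1$.*

The proof is in Appendix A.5. The response is a linear combination of relevant columns whose coefficients depend on $X_S$.

## 6 Conclusions

Consider $n^a$ independent Gaussian features, with $a>1$, and a response that depends on $n^\gamma$ of them. If $a>9/8$ and $\gamma<1/2$, the strong rule is asymptotically safe for each such response. If either inequality is strictly reversed, it fails for some such response.

We have not determined the logarithmic factors at $a=9/8$. Our lower bound uses grids whose relative step tends to zero, so coarse grids may become safe earlier. Correlated features and dense linear signals, which also appear in the experiments of [7], are not covered.

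## Appendix A Proofs

### A.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* The projection property gives $(y-r)^\top(\theta'-\theta)\le0$ and $(y-r')^\top(\theta-\theta')\le0$. Their sum is $(r'-r)^\top(\theta'-\theta)\le0$, which says that $u^\top z\ge0$. The other claims follow by expanding the squared norms of $\theta=u+z$, $\theta-2u=z-u$ and $\theta'=u+\rho z$. ∎

*Proof of Lemma 2.* (a) If $|x_j^\top\theta^{J\setminus j}|\le1$, the solution on $J\setminus j$, padded with a zero, satisfies the optimality conditions on $J$. Suppose instead that $x_j^\top\theta^{J\setminus j}>1$. The two residuals then differ, so $\beta^J_j\ne0$. If $x_j^\top\theta^J<1$, a small move from $\theta^J$ toward $\theta^{J\setminus j}$ would stay in $\mathcal P^J$ and reduce the distance to $y/\lambda$. Hence $x_j^\top\theta^J=1$. The other sign is symmetric.

(b) By duality, the optimal value is $v^J=\frac12\|y\|^2-\frac12\|y-r^J\|^2$. Since $r^J$ is the projection of $y$ onto $\lambda\mathcal P^J$, and this set contains $r^F$,
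$$
\tfrac12\|r^F-r^J\|^2\le v^J-v^F\le v^J-v^{[d]}.
$$
The full solution satisfies $r^\top X_M\beta_M=\lambda\|\beta_M\|_1$. Setting its coordinates in $M$ to zero therefore raises the objective by exactly $\frac12\|X_M\beta_M\|^2$, which bounds $v^J-v^{[d]}$. ∎

*Proof of Lemma 3.* Discarding requires $2\lambda-\lambda'>0$, so $\rho>1/2$. By Lemma 2(a), there is a sign with $\sigma x_j^\top r>\lambda$ and $\sigma x_j^\top r'<2\lambda-\lambda'$. Subtracting gives $b:=-\sigma x_j^\top u>1$. Finally, $\rho\,\sigma x_j^\top\theta-(1-\rho)b=\sigma x_j^\top\theta'<1$, so $\sigma x_j^\top\theta<2+b<3b$. ∎

### A.2 Estimates used for Theorems 4 and 5

Rescale $y$ and the penalties so that $\|y\|=1$, and take $n$ large. Put
$$
L=\log n,\qquad t=\sqrt{2(a-1)L},\qquad R=\frac1{t-2},\qquad s=n^\gamma,\qquad \eta=\frac{4s}{\sqrt n}.
$$
Thus $R\asymp L^{-1/2}$, $\exp(-1/(2R^2))=n^{1-a+o(1)}$, and $\eta$ is polynomially small.

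An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in the response and in the deterministic objects involved. We freely intersect polynomially many such events.

A deterministic set $J$ is *admissible* if it contains at least $d/2$ null features. We then write
$$
T=J\cap S,\qquad N=J\setminus S,\qquad \bar y=(I-P_T)y.
$$
A *pair* means two penalties with $\lambda<\lambda'\le2\lambda$.

**Lemma 7.** *The following hold w.o.p.*

*(a) All columns have norm at most $\sqrt n+L$. Also $\sigma_{\max}(X_U)\le L\sqrt n$ for all $|U|\le n$, and $1\le\lambda_{\max}\le2\sqrt n$.*

*(b) For a fixed $J$ with at least $d/3$ null features, $\mathcal P^J$ lies in the ball of radius $R$ about the origin. Hence all its vectors $\theta,u,z$ have norm at most $R$.*

*(c) For all $T\subset S$, $l\notin T$ and $v\in\mathbb R^n$,*
$$
\|P_Tv\|\le2\sqrt{s/n}\,\|X_T^\top v\|_\infty,\qquad |x_l^\top P_Tv|\le\eta\|X_T^\top v\|_\infty .
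$$

*(d) Fix $K\ge1$ and let $k=\lceil Kn/t^2\rceil$. Then $\sigma_{\min}(X_U)\ge\sqrt n/L$ for all $|U|\le2k$. Every signed average of $k$ distinct columns has norm at most $(1+K^{-1/2}+o(1))t$.*

*Proof.* The singular values of an $n\times m$ Gaussian matrix, $m\le n$, lie within $\sqrt m+\tau$ of $\sqrt n$, except with probability $2e^{-\tau^2/2}$ [15]. Union bounds give the upper bounds in (a). The lower bound holds because the null correlations $x_l^\top y$ are independent standard normals.

The same inequality gives $\sigma_{\min}(X_S)\ge\sqrt n/2$ and $\|P_{S\setminus l}x_l\|\le2\sqrt s$ for all $l$. These imply (c).

Part (b) is the usual inradius estimate for a Gaussian polytope. For a fixed unit vector $v$, the probability that all null $l\in J$ have $|x_l^\top v|<t-1$ is at most
$$
\exp\big(-\tfrac23d\,\bar\Phi(t-1)\big)\le\exp(-cne^t/t).
$$
Since $e^t/t\gg L$, we may take a union bound over a $(1/n)$-net of the sphere of size $(3n)^n$. By (a), every unit vector then has $\max_{l\in J}|x_l^\top v|\ge t-2$.

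For (d), there are $e^{O(n)}$ sets $U$, so all of them satisfy $\sigma_{\max}(X_U)\le C\sqrt n$ for a constant $C$. For each $U$, take a $1/(CL)$-net of the unit sphere in $\mathbb R^U$, of size $e^{o(n)}$. A net point $v$ has $\|X_Uv\|\le2\sqrt n/L$ with probability at most $(4/L)^n$. A union bound proves the first claim.

There are at most $(2ed/k)^k=\exp((1+o(1))kt^2/2)$ signed averages, each with law $N(0,I/k)$. A union bound shows that their norms are at most $\sqrt{n/k}+(1+o(1))t$. ∎

**The random part of a deleted column.** Let $j\notin J$. If $j$ is null, put $g_j=x_j$. If $j$ is relevant, write
$$
x_j=P_Tx_j+\kappa\bar y+g_j,\qquad g_j\perp W:=\operatorname{span}(X_T,y). \tag{3}
$$
Given $(X_S,y)$, the law of $X_N$ is invariant under orthogonal maps that fix $W$ pointwise. All residuals of the problem on $J$ transform by the same map. Consider any event determined by the Gram matrix of these residuals and their inner products with $g_j$. To compute its probability, we may take $g_j$ to be uniform on the sphere of radius $\|g_j\|$ in $W^\perp$, independently of $X_N$.

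Here $\dim W^\perp\ge n-s-1$, and w.o.p. $\|g_j\|\le\sqrt n+L$. A coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $\tau$ with probability at most $e^{-m\tau^2/2}$. So in both the null and the relevant case we may use
$$
\Pr\big(|g_j^\top v|>\tau\|v\|\big)\le2\exp\big(-(1-o(1))\tau^2/2\big) \tag{4}
$$
conditionally on the problem on $J$, for linear combinations $v$ of its residuals.

The next lemma controls the term $\kappa\bar y$ in (3).

**Lemma 8.** *Let $J$ be admissible and $\lambda_0=2L\|\bar y\|$. W.o.p. the following hold for every pair, with $h=1+\|X_T^\top u\|_\infty$.*

*(a) If $\lambda\ge\lambda_0$, then $\beta_N=0$ and $u\in\operatorname{span}X_T$.*

*(b) If $\lambda<\lambda_0$, then $\|\theta\|\ge1/(2L)$, $\ 0<\bar y^\top\theta\le3\bar y^\top\theta'$ and $\|\beta_N\|_1\le2\bar y^\top\theta$. The ratio $\varphi=\bar y^\top u/\bar y^\top\theta$ satisfies*
$$
\frac{\|u\|^2}{\|\theta\|^2}-3\eta h\le\varphi\le1+3\eta h .
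$$

*Proof.* W.o.p. $|x_l^\top\bar y|\le L\|\bar y\|$ for all $l\in N$. The Lasso on $T$ alone has dual solution $\theta^T=\bar y/\lambda+P_T\theta^T$. For $\lambda\ge\lambda_0$, Lemma 7(c) gives $|x_l^\top\theta^T|\le\frac12+\eta<1$ on $N$. This solution is therefore also the solution on $J$, which proves (a). For $\lambda<\lambda_0$, Lemma 1 gives $\|\theta\|\ge\|\theta(\lambda_0)\|\ge1/(2L)$ and $\|\theta'\|\ge\|\theta\|/2$.

Let $\mu=\lambda\|\theta\|^2+\|\beta_N\|_1$, and define $\mu'$ in the same way at $\lambda'$. We have $\bar y=(I-P_T)(\lambda\theta+X_N\beta_N)$. Lemma 7(c) and $\|\theta\|^2\ge n^{-1/2}$ give, for every $v$,
$$
\big|\bar y^\top v-\lambda\theta^\top v-\beta_N^\top X_N^\top v\big|\le\eta\mu\|X_T^\top v\|_\infty. \tag{5}
$$
The same holds at $\lambda'$; call that inequality (5′). Taking $v=\theta$ and $v=\theta'$ in each gives
$$
|\bar y^\top\theta-\mu|\le\eta\mu,\quad |\bar y^\top\theta'-\mu'|\le\eta\mu',\quad \bar y^\top\theta'\le(1+\eta)\mu,\quad \bar y^\top\theta\le(2+\eta)\mu'.
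$$
These prove the claims about $\bar y^\top\theta$, and also show that $\mu'\le2\mu$.

The optimality conditions give $\beta_lx_l^\top u\le|\beta_l|$ and $\beta_l'x_l^\top u\ge|\beta'_l|$, and hence $\beta_l'x_l^\top z\le0$. By (5), $\bar y^\top u\le(1+\eta h)\mu$, which gives the upper bound on $\varphi$.

Since $u^\top z\ge0$, we have $\theta'^\top u\ge\|u\|^2$ and $\theta'^\top z\le\|\theta\|^2-\|u\|^2$. By (5′),
$$
\bar y^\top u\ge\lambda'\|u\|^2-2\eta h\mu,\qquad \bar y^\top z\le\lambda'(\|\theta\|^2-\|u\|^2)+2\eta h\mu .
$$
With $B=\|u\|^2/\|\theta\|^2\in[0,1]$, it follows that
$$
\bar y^\top u-B\,\bar y^\top\theta=(1-B)\,\bar y^\top u-B\,\bar y^\top z\ge-2\eta h\mu .
$$
Dividing by $\bar y^\top\theta\ge(1-\eta)\mu$ finishes the proof. ∎

**Lemma 9.** *For an admissible $J$ and a deterministic pair, $\|X_J^\top u^J\|_\infty\le3L$ w.o.p.*

*Proof.* By Lemma 2(a), $x_l^\top r^J$ is the median of $-\lambda$, $x_l^\top r^{J\setminus l}$ and $\lambda$. Hence
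$$
|x_l^\top u^J|\le\max\{1,|x_l^\top u^{J\setminus l}|\}.
$$
For null $l$, this is w.o.p. at most $\max\{1,LR\}\le L$.

For relevant features we improve a bound iteratively. Suppose that for every admissible $J$, w.o.p. $|x_l^\top u^J|\le H$ for all $l\in J\cap S$. By Lemma 7 this holds with $H=\sqrt n$.

Fix $J$ and $l\in J\cap S$, and let quantities without superscript refer to $J\setminus l$, which is admissible. Then $h\le1+H$. If $x_l^\top\theta$ and $x_l^\top\theta'$ are both above $1$ or both below $-1$, then $|x_l^\top u^J|=1$. In case (a) of Lemma 8, $|x_l^\top u|\le\eta h$.

In the remaining case, some point $v$ of the segment $[\theta,\theta']$ has $|x_l^\top v|\le1$. By (4), w.o.p. the inner products of $g_l$ with $\theta,\theta',u$ are at most $LR$ in absolute value. By (3) and Lemma 8(b),
$$
|\kappa|\,\bar y^\top\theta\le3|\kappa|\,\bar y^\top v\le3(1+\eta+LR).
$$
Since $LR=O(\sqrt L)$,
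$$
|x_l^\top u|\le\eta h+3(1+\eta+LR)(1+3\eta h)+LR\le2L+L\eta H .
$$
So $H$ may be replaced by $2L+L\eta H$. As $L\eta$ is polynomially small, a bounded number of iterations gives $H\le3L$. ∎

The next lemma says that the path is nearly straight while few signs change. Its second case shrinks a ball by intersecting it with an affine constraint that is known to hold, as in [6, Theorems 2 and 3].

**Lemma 10.** *Fix $\varepsilon>0$, an admissible $J$, and a deterministic set of polynomially many penalties. W.o.p. the following holds for every subset $G$ of these penalties with $\max G\le2\min G$. Suppose that $\operatorname{sign}\beta_l\in\{-1,0,1\}$ is constant on $G$ for all but $n/L^7$ features. Then any two chords with endpoints in $G$ are within $\varepsilon R$ of each other, and each has $u^\top z\le\varepsilon R^2$.*

*Proof.* Let $A$ be the set of features with a constant nonzero sign $\sigma_l$. Let $U$ be $A$ together with the features whose sign is not constant. Every chord lies in $\operatorname{span}X_U$, and $x_l^\top u=x_l^\top\theta=\sigma_l$ for $l\in A$. Take $k$ from Lemma 7(d), with $K$ large.

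Suppose that $|A|<k$, so that $|U|\le2k$. Let $v$ be a difference of two chords, or one of the vectors $z$. Then $X_U^\top v$ vanishes on $A$, and its other entries are at most $6L$ in absolute value by Lemma 9. Hence
$$
\|P_Uv\|\le\frac{L}{\sqrt n}\cdot6L\sqrt{n/L^7}=o(R).
$$
Both claims follow, because $u^\top z=u^\top P_Uz$.

Suppose that $|A|\ge k$. Let $w$ be the average of $\sigma_lx_l$ over $k$ members of $A$. All the chords and dual solutions lie in $\{v:\|v\|\le R,\ w^\top v=1\}$. This set is a ball within a hyperplane, with squared radius
$$
R^2-\|w\|^{-2}\le(2K^{-1/2}+o(1))R^2 .
$$
For large $K$ its diameter is at most $\varepsilon R$. This bounds the differences of chords and also $\|z\|$. ∎

**Lemma 11.** *Let $J$ be admissible, and take a deterministic pair with $\delta=1-\rho\le L^{-2}$. The number of null features with $\operatorname{sign}\beta_l\ne\operatorname{sign}\beta'_l$ has expectation at most $\delta n^{1+o(1)}+n^{-\omega(1)}$. It is w.o.p. at most $\delta n^{1+o(1)}+2L^2$.*

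*Proof.* By Lemma 9, w.o.p. $|x_l^\top(\theta-\theta')|\le4L\delta=o(1)$ for all $l\in J$. A feature whose sign changes is thus inactive at one endpoint, and its inner product with the dual solution there has absolute value in $[1-4L\delta,1]$.

Fix an endpoint, say $\lambda$. Condition on $(X_S,y)$, the active set and the active columns. These determine $\theta$. By uniqueness of the solution, the remaining null columns in $J$ are independent Gaussians conditioned only on $|x_l^\top\theta|\le1$.

If $\|\theta\|\le R$, this condition has probability at least $1/2$, and the density of $N(0,\|\theta\|^2)$ on $[1-4L\delta,1]$ is at most $n^{1-a+o(1)}$. The count at this endpoint is therefore binomial with mean at most $\delta n^{1+o(1)}$. This gives the first claim, and the Chernoff bound gives the second. ∎

### A.3 Proof of Theorem 4

Fix $j$ and work with $J=[d]\setminus j$. Let $\Lambda$ be the set of multiples of $n^{-D-2}$ in $[n^{-D},n]$. A *grid pair* is a pair in $\Lambda$.

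A chord is the length-weighted average of the chords over any subdivision of its interval. For intervals $I'\subset I$, Lemma 7(b) therefore gives
$$
\|u_I-u_{I'}\|\le2R\,|I\setminus I'|/|I|. \tag{6}
$$

**Step 1: a violation requires a large deviation.** Put $m_j=3$ for null $j$ and $m_j=2$ for relevant $j$. We claim that w.o.p., if $j\in\mathcal V_D$, there are a grid pair and a vector $w=\alpha_1\theta+\alpha_2u$, with $|\alpha_1|,|\alpha_2|\le3$, such that
$$
\|w\|\le(1+o(1))R,\qquad |g_j^\top w|\ge m_j-o(1). \tag{7}
$$

Round the violating pair inward to $\Lambda$. By Lemma 7(a), the identity $\theta'=\theta-(1-\rho)z$ and (6), this changes $\theta$ and $u$ by $O(n^{-2})$. So (2) holds at a grid pair up to additive errors $o(1)$. For null $j$, take $w=\theta-2u$ and use Lemma 1.

Let $j$ be relevant. Lemma 9 gives $\eta h=o(1)$. Case (a) of Lemma 8 would give $|x_j^\top u|=o(1)$, contrary to (2). So case (b) holds, and we take
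$$
w=\frac{2(\varphi\theta-u)}{1+\varphi}.
$$
If $\varphi\ge0$, the two lower bounds in (2) give $\sigma x_j^\top w\ge2-o(1)$. If $\varphi<0$, then $|\varphi|=o(1)$, and the upper bound in (2) gives the same conclusion. Now $\bar y^\top w=0$ by the choice of $\varphi$, and $|x_j^\top P_Tw|=O(\eta h)=o(1)$. By (3), $|g_j^\top w|\ge2-o(1)$.

To bound the norm, let $B=\|u\|^2/\|\theta\|^2$ and choose $\varphi_0\in[B,1]$ within $o(1)$ of $\varphi$. Lemma 1 gives
$$
\|\varphi_0\theta-u\|^2=\|\varphi_0z-(1-\varphi_0)u\|^2\le\big(\varphi_0^2+(1-2\varphi_0)B\big)\|\theta\|^2 .
$$
The factor on the right is at most $\varphi_0^2$ if $\varphi_0\ge1/2$, and at most $\varphi_0(1-\varphi_0)$ otherwise. In both cases it is at most $\varphi_0\le(1+\varphi_0)^2/4$. This proves (7).

**Step 2: the grid pairs fall into few classes.** Fix a small $\varepsilon>0$. Let $\mathcal N$ be the least number of classes in a partition of the grid pairs such that, within each class, the vectors $\theta$ and the vectors $u$ both have diameter at most $\varepsilon R$. We claim that $\mathbb E\mathcal N\le n^{o(1)}$.

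Let $Z$ be the total number of sign changes of null features between adjacent points of $\Lambda$. The values $1-\rho$ over adjacent points sum to at most $(D+1)L$. Lemma 11 thus gives $\mathbb EZ\le n^{1+o(1)}$.

Split $\Lambda$ greedily into blocks of consecutive points, each with endpoint ratio at most $2$ and with at most $n/(2L^7)$ such changes inside it. There are $O(L+L^7Z/n)$ blocks. Since $s\le n/(2L^7)$, Lemma 10 applies to each block. Put all pairs inside one block into one class.

For any other pair, let $b$ be the last point of the block containing $\lambda$, so that $\lambda\le b<\lambda'$. Classify the pair by $b$ and by the values of $b-\lambda$ and $\lambda'-b$ up to a factor $1+\varepsilon/4$, treating zero separately. This gives $O_\varepsilon(L^2)$ classes per block. By (6), two chords in one class are each within $\varepsilon R/2$ of the chord over the intersection of their intervals.

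Finally, refine all classes by the value of $\lambda$ up to a factor $1+\varepsilon$. This controls $\theta$ and costs a factor $O_\varepsilon(L)$. So w.o.p. $\mathcal N=O_\varepsilon(L^4+L^{10}Z/n)$. Since always $\mathcal N\le|\Lambda|^2$, the claim follows.

**Step 3: the union bound.** Choose an optimal partition and a representative $(\theta_0,u_0)$ of each class, as functions of the Gram matrix of the residuals. By (4), there is a constant $C=C(a,D)$ such that, except with probability $n^{-9a}$,
$$
|g_j^\top v|\le C\sqrt L\,\|v\|\quad\text{for all grid pairs and all }v\in\{\theta_0,\ u_0,\ \theta-\theta_0,\ u-u_0\}.
$$

In (7), replace $(\theta,u)$ by its representative and round $\alpha_1,\alpha_2$ to multiples of $\varepsilon$. This changes $w$ by at most $8\varepsilon R$, and it changes $g_j^\top w$ by at most $8C\varepsilon R\sqrt L=O(\varepsilon)$. There are $O(\mathcal N/\varepsilon^2)$ possible resulting vectors. Applying (4) to those of norm at most $(1+9\varepsilon)R$ gives
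$$
\Pr(j\in\mathcal V_D)\le n^{o(1)}\exp\Big(-\frac{m_j^2-O(\varepsilon)}{2R^2}\Big)+2n^{-9a}\le n^{-m_j^2(a-1)+O(\varepsilon)}.
$$
The constants in $O(\varepsilon)$ depend only on $a$ and $D$, and $\varepsilon$ is arbitrary. This proves the bounds for each feature. Summing over $j$ bounds $\mathbb E|\mathcal V_D|$. Both exponents are negative when $a>9/8$ and $\gamma<1/2$. ∎

### A.4 Proof of Theorem 5

Fix $B\in(0,1)$ and then a small $\varepsilon\in(0,1/4)$. Let $\delta=n^{-\varepsilon}$ and
$$
\Gamma=\{n(1-\delta)^i:\ i\ge0\}\cap[n^{-D},n].
$$
A *step* is a pair of consecutive points of $\Gamma$. Steps are ordered by decreasing penalty.

Let $M$ be a fixed set of $\lceil dn^{-5\varepsilon}\rceil$ null features, and let $J=[d]\setminus M$. Then $T=S$, and we work on the event $\|\bar y\|\ge n^{1-D}$. We first find a suitable step for the problem on $J$, and then restore the columns in $M$.

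**Lemma 12.** *W.o.p. on this event, there is a step with $\lambda\ge e^{-2\sqrt L}\|\bar y\|$ and $\lambda'<\lambda^J_{\max}$ at which the problem on $J$ satisfies*
$$
\|u\|^2=(B+o(1))R^2,\qquad \|z\|^2=(1-B+o(1))R^2,\qquad u^\top z=o(R^2).
$$

*Proof.* By Lemma 11, at most $n/L^{10}$ features change sign over any two successive steps. The tolerance in Lemma 10 is arbitrary, so we may let it tend to zero slowly. Successive chords then differ by $o(R)$, and every step has $u^\top z=o(R^2)$.

We next show that, at every step,
$$
\|u\|\ge L^{-2}\quad\Longrightarrow\quad\|\theta\|=(1-o(1))R. \tag{8}
$$
Let $U$ be the union of the two supports. If $|U|\le2n/L^9$, Lemmas 7(d) and 9 give $\|u\|\le3L^2\sqrt{|U|/n}<L^{-2}$. The premise of (8) thus implies that at least $k_0=n/L^9$ null features are active at $\lambda$.

We now use the classical ghost sample argument; see [16] for related bounds. Fix $c\in(0,1)$, and let $\mathcal E$ be the event that at least $k_0$ null features are active at $\lambda$ and $\|\theta\|\le(1-c)R$. Add $|N|$ independent Gaussian columns. Given $\mathcal E$, they all satisfy $|x^\top\theta|\le1$ with probability at least
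$$
\Big(1-2\bar\Phi\big(\tfrac1{(1-c)R}\big)\Big)^{d}\ge\exp(-n^{1-c'})
$$
for some $c'>0$. In that case the enlarged problem has at least $k_0$ active null features, all among the old columns. By exchangeability, this has probability at most $2^{-k_0}$. Hence $\Pr(\mathcal E)\le2^{-k_0}\exp(n^{1-c'})=n^{-\omega(1)}$. Since $c$ is arbitrary, (8) follows.

At steps with $\lambda\ge\lambda_0$, which include the first step, Lemmas 7(c), 8(a) and 9 give $\|u\|=o(R)$. Consider the first $\lceil\sqrt L/\delta\rceil$ steps with $\lambda'<\lambda_0$. They all have $\lambda\ge e^{-2\sqrt L}\|\bar y\|\ge n^{-D}$.

Choose $c\in(0,1)$ with $(1-c)^2>B$. Suppose that $\|z\|\ge c\|\theta\|$ at all these steps. By Lemma 1, $\|\theta\|^2$ would grow by a factor of at least $\exp(c^2\sqrt L)$, starting from at least $(2L)^{-2}$. This contradicts $\|\theta\|\le R$. So one of these steps has $\|u\|\ge(1-c)\|\theta\|\ge L^{-2}$, and by (8) it has $\|u\|^2\ge BR^2$.

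Take the first step of $\Gamma$ with $\|u\|^2\ge BR^2$. The preceding chord is within $o(R)$ of this one, so $\|u\|^2=(B+o(1))R^2$. The preceding chord is also nonzero, so $\lambda'<\lambda_{\max}^J$. Finally, (8) and $u^\top z=o(R^2)$ give the value of $\|z\|^2$. ∎

**Restoring the columns in $M$.** We use [17, Theorem 1]: an $m\times q$ standard Gaussian matrix $G$ satisfies
$$
\|Gv\|\ge\tfrac14\sqrt m\,\|v\|-9\sqrt{\log q}\,\|v\|_1\quad\text{for all }v,
$$
with probability at least $1-c_1e^{-c_2m}$, where $c_1,c_2>0$ are absolute constants.

Consider the full problem, with $N=[d]\setminus S$, at any $\lambda\in\Gamma$ with $\lambda\ge e^{-2\sqrt L}\|\bar y\|$. We have $\|(I-P_S)X_N\beta_N\|\le\|\bar y\|+\lambda R$. Lemma 8 gives $\|\beta_N\|_1\le2R\|\bar y\|$. Apply the displayed inequality to $(I-P_S)X_N$, viewed as a Gaussian matrix with $n-|S|$ rows. It gives $\sqrt n\,\|\beta_N\|\le n^{o(1)}\lambda$.

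The null columns are exchangeable, so $\mathbb E[\|\beta_M\|^2/\|\beta_N\|^2]\le2n^{-5\varepsilon}$, where $0/0=0$. Since $|\Gamma|=O(Ln^\varepsilon)$, Markov's inequality shows that, with probability $1-o(1)$, $\|\beta_M\|^2\le n^{-3\varepsilon}\|\beta_N\|^2$ throughout $\Gamma$. Lemmas 2(b) and 7(a) then give, for all $j\in M$,
$$
\|\theta^{[d]\setminus j}(\lambda)-\theta^J(\lambda)\|\le L\sqrt n\,\|\beta_M\|/\lambda\le n^{-3\varepsilon/2+o(1)}.
$$
This difference of dual solutions is independent of $x_j$. So, with probability $1-o(1)$,
$$
x_j^\top\theta^{[d]\setminus j}(\lambda)=x_j^\top\theta^J(\lambda)+o(\delta) \tag{9}
$$
for all $j\in M$ and all such $\lambda$. These include both endpoints of the step in Lemma 12.

That step and its vectors $\theta,u,z$ are functions of $(X_J,y)$. Conditionally on $(X_J,y)$, the points $(x_j^\top u,\,x_j^\top z)$, $j\in M$, are independent centered Gaussians with covariance
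$$
R^2\big(\operatorname{diag}(B,1-B)+o(1)\big).
$$

**Part (a).** Take $B=1/3$ and consider the event
$$
x_j^\top\theta\in[1+\varepsilon\delta,\ 1+2\varepsilon\delta],\qquad x_j^\top z\in[2+3\varepsilon,\ 2+4\varepsilon].
$$
It implies $0<x_j^\top\theta'\le1-2\delta-\varepsilon\delta$. Since $2\rho-1=1-2\delta$, (9) and Lemma 2(a) show that $j$ is a violation in the full problem. Also
$$
\min\{\lambda,\lambda'-\lambda\}\ge n^{1-D-\varepsilon-o(1)}\ge n^{-D}\lambda_{\max},
$$
so $j\in\mathcal V_D$.

In the plane of $(x_j^\top u,\,x_j^\top z)$, the event is a region of area $\varepsilon^2\delta$ within $O(\varepsilon)$ of $(-1,2)$. Since
$$
\frac{(-1)^2}{1/3}+\frac{2^2}{2/3}=9,
$$
its conditional probability is at least $n^{-9(a-1)-O(\varepsilon)}$. The number of $j\in M$ for which it occurs is conditionally binomial, with mean at least $n^{9-8a-O(\varepsilon)}$. For small $\varepsilon$ this mean tends to infinity. Hence $|\mathcal V_D|\ge n^{9-8a-O(\varepsilon)}$ with probability tending to one, and $\varepsilon$ is arbitrary.

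The matching upper bound follows from Theorem 4 and Markov's inequality, because $\gamma+4-4a<(9-8a)/2<9-8a$.

**Part (b).** Consider instead the event
$$
x_j^\top u\in[1+\varepsilon,\ 1+2\varepsilon],\qquad x_j^\top z\in[-4\varepsilon,\ -3\varepsilon].
$$
Then $x_j^\top\theta$ and $x_j^\top\theta'$ lie in $(0,1-\varepsilon/2)$. By (9) and Lemma 2(a), feature $j$ is inactive at both endpoints in the full problem. Since $u=(\theta'-\rho\theta)/\delta$, (9) also gives
$$
\frac{c_j(\lambda')-c_j(\lambda)}{\lambda'-\lambda}=x_j^\top u+o(1)>1 .
$$
The number of such $j\in M$ is conditionally binomial, with mean at least $n^{a-(a-1)/B-O_B(\varepsilon)}$. Take $B$ close to $1$ and then $\varepsilon$ small. ∎

### A.5 Proof of Theorem 6

Choose $j\in S$ and $A\subset S\setminus j$ with $|A|=k=\lceil2\sqrt n\rceil$. All estimates below hold with probability tending to one.

Let $\xi=(X_A^\top X_A)^{-1}X_A^\top x_j$. Then $\xi=(X_A^\top X_A)^{-1/2}\zeta$ for a standard Gaussian $\zeta\in\mathbb R^k$. Also $X_A^\top X_A/n=I+o(1)$ in operator norm. Hence $\|\xi-\zeta/\sqrt n\|_1=o(1)$, and
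$$
b:=\|\xi\|_1\to2\sqrt{2/\pi}\in(3/2,\ 5/3).
$$
Put $\sigma=-\operatorname{sign}\xi$, $\tilde x=(I-P_A)x_j$ and $u=X_A(X_A^\top X_A)^{-1}\sigma$, so that $x_j^\top u=-b$. Define the $S$-local response
$$
y=X_A\sigma+\frac{2\tilde x}{\|\tilde x\|^2}.
$$

For $\lambda\in\{3/4,1\}$, the vector $\sigma-\lambda(X_A^\top X_A)^{-1}\sigma$ has signs $\sigma$, because the correction has norm $O(\sqrt k/n)$. It therefore solves the Lasso on $A$, with residual
$$
r(\lambda)=\frac{2\tilde x}{\|\tilde x\|^2}+\lambda u,\qquad \|r(\lambda)\|=O(n^{-1/4}).
$$
The columns outside $A\cup\{j\}$ are independent of this residual, so their correlations with it are uniformly $o(1)$. Thus $r(\lambda)$ is also the residual on $[d]\setminus j$.

We have $x_j^\top r(\lambda)=2-b\lambda$. At $\lambda'=1$ this lies in $(0,1/2)$, so by Lemma 2(a) the rule discards $j$ when moving to $\lambda=3/4$. At $\lambda=3/4$ it exceeds $3/4$, so $j$ is active there. Finally, $1\le\lambda_{\max}\le2\sqrt n\,\|y\|=O(n^{5/4})$, so $j\in\mathcal V_2$. ∎
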